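# The Storage Cost of Amortized and Certified Bayesian Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unlearning algorithm receives a trained model, the data to be erased, and a statistic stored at training time. This paper determines how large that statistic must be under the two criteria in the PAC-Bayesian framework of Jose and Simeone [1], when the model is a sample from a $d$-dimensional Gaussian posterior and a fraction $\gamma$ of the data is erased. To reach divergence $\epsilon$, amortized variational unlearning needs about $\frac d2\log(d/\epsilon)$ nats, however small $\gamma$ is. Certified unlearning with a deterministic statistic needs about $\frac d2\log(\gamma^2d/\epsilon)$ nats. A randomized statistic can be polynomially smaller. We find its exact rate, which for small $\gamma$ gives $\varphi\gamma d/2$ nats, with $\varphi$ the golden ratio. This last lower bound extends to linear regression and to regular parametric models.

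## 1. Introduction

Data protection laws let individuals ask that their records stop influencing a deployed model. *Machine unlearning* seeks to honor such requests without retraining [2]. Since the remaining data may no longer be available, the learner must decide in advance what to keep.

In Bayesian learning, exact unlearning is possible if one keeps the whole posterior [3], [4] or its exact sufficient statistics [5]. Building on [6], reference [1] considers an unlearner that holds only one sampled model, the erased data, and a statistic $T(D)$ of the training set. It certifies unlearning by the Kullback-Leibler (KL) divergence to retraining. It then bounds this divergence by convexity to obtain a design criterion, *amortized variational unlearning* (AVU), which minimizes a PAC-Bayesian bound. It leaves open how small $T(D)$ can be and how much the convexity step loses.

Storage lower bounds for unlearning are known for hypothesis classes, in terms of parameters such as the eluder dimension [7], [8]. The closest work, [9], bounds the information a learner must memorize by the entropy of discrete retraining targets. Its argument recovers those targets from the unlearned model, so it does not apply to a continuous posterior sample. To our knowledge, no matching bounds on storage were known in this setting.

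The main contributions are collected in the table, which gives the leading term of the optimal storage in nats. Every entry has a lower and an upper bound. The last column takes $\epsilon=1$ and $\gamma=d^{-a}$, with $0<a<1/2$.

| Criterion | Statistic | Storage | As $d\to\infty$ |
|---|---|---|---|
| AVU | any | $\frac d2\log\frac{d}{2(1-\gamma)\epsilon}$ | $\frac12d\log d$ |
| certified | deterministic | $\frac d2\log\frac{\gamma^2d}{\epsilon}$ | $(\frac12-a)\,d\log d$ |
| certified | randomized | $dR(1-\gamma)$, see (9) | $\frac\varphi2d^{1-a}$ |
| certified | also sees the model | $\frac d2\log\frac1{1-\gamma}$ | $\frac12d^{1-a}$ |

The main results are the lower bounds in the two middle rows. The other two lower bounds are standard rate-distortion arguments.

The upper bounds combine Wyner–Ziv binning [10] with soft covering [11]. Channel simulation with side information is solved in [12] for finite alphabets, when the joint law of input, side information and output is prescribed. A certificate prescribes only the law of the output given the input. The noise in the learned model can then be reused, as when one channel is simulated by another [13], and a different converse is needed.

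## 2. Learning and Unlearning Algorithms

In this section, we specify the learner and the storage costs. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

### 2.1 Learning Algorithm

Let $D=(Z_1,\dots,Z_n)$ be points of $\mathbb R^d$ with sum $\Sigma_D$. The likelihood is $\mathcal N(W,I)$ and the prior is $\mathcal N(0,I/\lambda)$, where $\lambda=0$ means the flat prior. The learner outputs one sample

$$W_l\sim P_{W|D}=\mathcal N\Big(\frac{\Sigma_D}{n+\lambda},\frac{I}{n+\lambda}\Big).\tag{1}$$

Other learners are treated in Section 5.3.

### 2.2 Machine Unlearning

A request erases a subset $D_e$ of $m$ points, $0<m<n$, and leaves $D_r$. Put $\gamma=m/(n+\lambda)$ and $\rho=1-\gamma$.

**Definition 2.1 (Unlearning with storage $B$).** An unlearning algorithm consists of a statistic $T$ with at most $e^B$ values, generated before the request is known, and a stochastic mapping $P_{W|W_l,T,D_e}$. The statistic is

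- *deterministic* if it is a function of $D$;
- *randomized* if it is drawn from some $P_{T|D}$, conditionally independently of $W_l$;
- *model-aware* if it is drawn from some $P_{T|D,W_l}$.

No other randomness is shared, so a secret seed counts toward $B$. Following [1], the algorithm is *$\epsilon$-certified* if

$$D_{\rm KL}\big(\mathbb E_{W_l,T|D}[P_{W|W_l,T,D_e}]\,\|\,P_{W|D_r}\big)\le\epsilon .\tag{2}$$

The AVU criterion moves the expectation outside:

$$\mathbb E_{W_l,T|D}\big[D_{\rm KL}(P_{W|W_l,T,D_e}\,\|\,P_{W|D_r})\big]\le\epsilon .\tag{3}$$

**Definition 2.2 (Storage costs).** $B_{\rm det}$, $B_{\rm rand}$ and $B_{\rm mod}$ are the least $B$ for which (2) can be met for all $D$ and $D_e$, using a deterministic, randomized or model-aware statistic respectively. $B_{\rm AVU}$ is the least $B$ for (3), with any of the three types.

Throughout, $0<\epsilon\le1$, $L_0=\log(4d/(\rho\epsilon))$ and $\Delta=\sqrt{dL_0}+L_0$.

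## 3. Preliminaries

In this section, we reduce unlearning to noise reduction and state the coding lemma behind the upper bounds. The vectors $N,N',N''$ are independent standard Gaussians, and $g_s$ is the density of $\mathcal N(0,sI)$. Set

$$x=\frac{\Sigma_D}{\sqrt{n+\lambda}},\qquad Y=\sqrt{n+\lambda}\,W_l,\qquad V=\frac{(n-m+\lambda)W+\Sigma_{D_e}}{\sqrt{n+\lambda}}.\tag{4}$$

Then $Y=x+N$, while retraining gives $V\sim\mathcal N(x,\rho I)$. Given $D_e$, the map $W\mapsto V$ is a bijection. Hence any method that turns $Y$ and a statistic of $x$ into an approximate sample of $\mathcal N(x,\rho I)$ is an unlearning algorithm with the same divergence.

Conversely, fix $D_e$ and the deviations of the retained points from their mean. Then $D$ is a function of $x$, which ranges over $\mathbb R^d$. The two problems are therefore equivalent.

In the lower bounds we replace $x$ by $X\sim\mathcal N(x_0,SI)$ and use only the average of (2) or (3) over $X$. For $\lambda=0$ and i.i.d. $\mathcal N(w_0,I)$ data, this is the actual law of $x$ under the conditioning above, with $S=\rho$.

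We use three standard facts. By the maximum-entropy property of the Gaussian law,

$$D_{\rm KL}\big(P_V\|\mathcal N(x,{\rm diag}(\rho_i))\big)\ge\frac12\sum_i\Big[\frac{\mathbb E(V_i-x_i)^2}{\rho_i}-1-\log\frac{{\rm Var}\,V_i}{\rho_i}\Big].\tag{5}$$

By joint convexity, any pair $(A,A')$ independent of $N'$ satisfies

$$D_{\rm KL}(P_{A+\sqrt\nu N'}\|P_{A'+\sqrt\nu N'})\le\mathbb E|A-A'|^2/(2\nu).\tag{6}$$

Finally, conditioning on $T$ lowers differential entropy by at most $B$, so

$$h(X\mid X+\sqrt\tau N,T)\ge\frac d2\log\frac{2\pi e}{1/S+1/\tau}-B.\tag{7}$$

In particular, every estimate of $X$ from $(Y,T)$ has mean squared error at least $d\frac S{S+1}e^{-2B/d}$.

The next lemma is a form of binning and soft covering that holds for every input. It is proved in Appendix A.

**Lemma 3.1.** *Let $0<\delta\le1/(4d)$, $L=\log(1/\delta)$, $r=\sqrt d+\sqrt{2L}$, $s\in[\delta,1/\delta]$ and $\kappa>0$. There are a randomized map $x\mapsto(U,T)$, independent of $N$, and a function $\hat U(Y,T)$ such that $T$ has storage at most*

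$$\frac d2\log\Big[\Big(1+\frac1s\Big)\Big(1+\frac s{\kappa^2}\Big)\Big]+C(\sqrt{dL}+L),\tag{8}$$

*and, for every $x\in\mathbb R^d$:*

*(a) $|U-x|\le\sqrt s\,(r+1)$;*

*(b) $\mathbb E|\hat U-U|^2\le C(1+s)r^2\sqrt\delta$;*

*(c) $U+\kappa N$ can be coupled with a $\mathcal N(x,(s+\kappa^2)I)$ vector at mean squared distance at most $C(s+\kappa^2)r^2\sqrt\delta$.*

In all applications we take

$$\delta=e^{-C_0L_0},\qquad\nu=\rho\epsilon/(2d),\qquad\rho'=\rho-\nu .$$

For a large absolute constant $C_0$, the quantity $r^4\sqrt\delta$ is below any prescribed power of $\rho\epsilon/(4d)$, and each $s$ used below lies in $[\delta,1/\delta]$. Also, $(r+2)^2\le d+C\Delta$.

## 4. Variational Unlearning

In this section, we find the storage cost of AVU. By Bayes' rule, the evidence upper bound (EUBO) of [3] for a distribution $Q$ is

$$\mathbb E_Q[\log P_{D_e|W}]+D_{\rm KL}(Q\|P_{W|D})=D_{\rm KL}(Q\|P_{W|D_r})+\log P_{D_e|D_r}.$$

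Thus the left side of (3), divided by $m$, is the amount by which the PAC-Bayesian bound of [1, Corollary 4.1] exceeds its value under retraining.

**Theorem 4.1.** *We have*

$$\frac d2\log\frac d{2\rho\epsilon}\le B_{\rm AVU}\le\frac d2\log\frac d{2\rho\epsilon}+C\Delta,$$

*and a deterministic statistic attains the upper bound. For $\lambda=0$ and i.i.d. $\mathcal N(w_0,I)$ data, the left side of (3) averages to at least $\frac d{2(1+\rho)}e^{-2B/d}$, even if $w_0$ is known.*

*Proof:* By (5) and (7), the averaged left side of (3) is at least

$$\frac{\mathbb E\,|\mathbb E[V|Y,T]-X|^2}{2\rho}\ge\frac d{2\rho}\,\frac S{S+1}\,e^{-2B/d}.$$

Let $S\to\infty$ for the first lower bound, and take $S=\rho$ for the second.

For the upper bound, use Lemma 3.1 with $s=2\rho\epsilon/(r+2)^2$ and $\kappa^2=sd$, and output $V\sim\mathcal N(\hat U,\rho I)$. By (b), $\mathbb E|\hat U-U|^2\le s$. With (a), this gives $\mathbb E|\hat U-x|^2\le s(r+2)^2=2\rho\epsilon$, which is (3). The storage follows from (8). Since (3) is an average over $T$, one may store the best value of $T$ for each $x$. ∎

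With nothing stored, the AVU objective is therefore of order $d$ even for a single deletion. In contrast, the output $V=Y$ satisfies (2) with divergence $\frac d2(1/\rho-1+\log\rho)\approx\gamma^2d/4$.

## 5. Certified Unlearning

In this section, we find the storage needed to bring the certificate (2) below $\gamma^2d/4$. The answer depends strongly on whether the statistic is randomized.

### 5.1 Deterministic Statistics

**Theorem 5.1.** *For $\gamma\le1/2$,*

$$\frac d2\log\frac{\gamma^2d}{C\epsilon L_0^2}\le B_{\rm det}\le\frac d2\log\Big(1+\frac{8\gamma^2d}\epsilon\Big)+C\Delta .$$

*For $\lambda=0$, the lower bound holds even if (2) is required only on average over i.i.d. $\mathcal N(w_0,I)$ data with $w_0$ known.*

*Proof:* For a fixed value of $T$, the mean output is a smooth function of $x$. At inputs that store this value, the certificate forces it to have an approximate fixed point with an approximately contracting Jacobian. We approximate this function by a polynomial of degree $O(L_0)$ and use Bézout's theorem to bound the entropy of such points. Details are in Appendix B. ∎

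Improving on the storage-free certificate by a factor $CL_0^2$ thus already takes $\Omega(d)$ nats. For fixed $\gamma$, a deterministic statistic is asymptotically as large as the one required by AVU.

### 5.2 Randomized Statistics

Let $\varphi=(1+\sqrt5)/2$. For $\rho\in(0,1)$, define

$$R(\rho)=\frac12\log\frac{(1+t)(2t-1)^2}{t(1-t)^2},\quad\text{where } t\in(1/\varphi,1)\text{ solves }\ \rho=\frac{(1-t)^2(1+t)}{2t-1}.\tag{9}$$

Set $R=0$ on $[1,\infty)$. As $t$ goes from $1/\varphi$ to $1$, $\rho$ decreases from $1$ to $0$, and $R$ starts from $0$. Differentiation gives

$$\frac{dR}{d\log(1/\rho)}=\frac1{2t}\in\Big(\frac12,\frac\varphi2\Big).\tag{10}$$

The product $t\rho$ decreases in $t$, so $-R'(\rho)=1/(2t\rho)\ge\varphi/2$. Therefore

$$\frac\varphi2\,\gamma\le R(1-\gamma)\le\frac\varphi2\log\frac1{1-\gamma}.\tag{11}$$

**Theorem 5.2.** *For all $d\ge1$ and $\rho\in(0,1)$,*

$$dR(\rho)-\varphi\sqrt{d\epsilon}-\epsilon\le B_{\rm rand}\le dR(\rho)+C\Delta .$$

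*Proof:* The statistic pays both for the information it adds to $Y$ and for the randomness that hides its own error. We bound the first cost by integrating a bias–variance inequality along the heat flow from $X$ to $Y$. The sum of the two costs is then bounded below by a convex program in two variables, whose value is $R$. A linear combination of $Y$ and a noisy copy of $x$ attains this value. Details are in Appendix C. ∎

The saving over Theorem 5.1 requires that $T$, like $W_l$, not be released. If (2) were imposed conditionally on $T$, one could store the best value of $T$, and Theorem 5.1 would apply.

The next result shows that, for small $\gamma$, the factor $\varphi$ is exactly the price of computing the statistic from the data alone.

**Proposition 5.3.** $\ \frac d2\log\frac1\rho-\sqrt{d\epsilon}\le B_{\rm mod}\le\frac d2\log\frac1\rho+C\Delta$.

*Proof:* A model-aware statistic can describe the noise $Y-x$ directly. See Appendix D. ∎

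### 5.3 Beyond the Gaussian Mean

The lower bound of Theorem 5.2 is not special to (1). Consider first linear regression with data $(a_i,z_i)$, likelihood $z_i\sim\mathcal N(a_i^\top W,1)$ and the same prior. Put $H=\lambda I+\sum_Da_ia_i^\top$ and $H_e=\sum_{D_e}a_ia_i^\top$.

**Corollary 5.4.** *Fix the covariates and the request, and suppose the retained covariates span $\mathbb R^d$. A randomized statistic that achieves (2) for all responses has*

$$B\ge\frac\varphi2\,{\rm tr}(H^{-1}H_e)-\varphi\sqrt{\epsilon\min(m,d)}-\epsilon .$$

Next, call a model *regular* at an interior point $w_0\in\mathbb R^d$ if it meets the hypotheses of the Bernstein–von Mises theorem [14, Theorem 10.1]:

- it is differentiable in quadratic mean at $w_0$, with nonsingular Fisher information;
- for each $a>0$, there are uniformly consistent tests of $w_0$ against $|w-w_0|\ge a$;
- the prior has a density that is continuous and positive at $w_0$.

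**Corollary 5.5.** *Let the learner sample from the posterior of a model that is regular at some point. Fix $d$ and $\epsilon$, and let $n\to\infty$ with $m/n\to1-\rho\in(0,1)$. Then*

$$\liminf B_{\rm rand}\ge dR(\rho)-\varphi\sqrt{d\epsilon}-\epsilon .$$

*Proof:* Both corollaries reduce to the Gaussian converse, the first by a change of variables and the second by a limit. See Appendix E. ∎

## 6. Conclusion

For Gaussian posterior sampling, the paper determines how far the criteria of [1] can be lowered with a given amount of storage. Replacing the certificate by the AVU objective can raise the storage by a polynomial factor in $d$, and so can requiring a deterministic statistic. For randomized statistics the optimal rate is (9).

A gap of order $d\log L_0$ remains between the leading terms in Theorem 5.1. The codes are not computationally efficient, and only lower bounds are proved for the models of Section 5.3.

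## Appendix A. Proof of Lemma 3.1

Put $c=(1/s+1/\kappa^2)^{-1}$ and $d_-=d-2\sqrt{dL}$. By the chi-square tail bounds of [15], the events $|N|>r$ and $|N|^2<d_-$ each have probability at most $\delta$. Let

$$\Lambda=\delta^{-2}(2\pi c)^{-d/2}e^{-d_-/2},\qquad K=\big\lceil\delta^{-1}\Lambda\,(2\pi(1+s))^{d/2}e^{r^2/2}\big\rceil .$$

Then $\log K$ is bounded by (8).

Draw a Poisson process of intensity $\Lambda$ on a cube of side $\ell=3r\sqrt{1+s}$. Give its points independent uniform colors in $\{1,\dots,K\}$, and extend it periodically. For a point $v$ of this codebook, let

$$w(v)=\Lambda^{-1}g_s(v-x)\,\mathbf 1\{|v-x|\le r\sqrt s\},\qquad Z=\sum_vw(v).$$

The encoder selects $U=v$ with probability $w(v)/\max(Z,1)$ and stores its color. With the remaining probability it fails, sets $U=x$ and stores color 1. The decoder returns the point of the stored color within distance $r\sqrt{1+s}$ of $Y$ if there is exactly one. Otherwise it returns $Y$.

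*Step 1: covering.* With $\mu_z=(\kappa^2x+sz)/(s+\kappa^2)$,

$$g_s(v-x)\,g_{\kappa^2}(z-v)=g_{s+\kappa^2}(z-x)\,g_c(v-\mu_z).$$

Write

$$\sum_vw(v)g_{\kappa^2}(z-v)=g_{s+\kappa^2}(z-x)(A_z+A_z'),$$

where $A_z$ collects the terms with $|v-\mu_z|^2\ge c\,d_-$. Each term of the Poisson sum $A_z$ is at most $\delta^2$, and $\mathbb EA_z\le1$. Hence ${\rm Var}\,A_z\le\delta^2$.

On average over $z\sim\mathcal N(x,(s+\kappa^2)I)$, the tail bounds give $1-\mathbb EA_z\le2\delta$ and $\mathbb EA_z'\le\delta$. So the sum has mean $L^1$ distance at most $4\delta$ from $g_{s+\kappa^2}(\cdot-x)$. Integrating over $z$ gives $\mathbb E|Z-1|\le4\delta$.

The law of $U$ is at $L^1$ distance $|Z-1|$ from $w$. The total variation (TV) distance between $U+\kappa N$ and $\mathcal N(x,(s+\kappa^2)I)$ therefore has mean at most $4\delta$.

*Step 2: decoding.* Averaged over the codebook, the encoder fails with probability at most $4\delta$. Each $v$ is selected with probability at most $w(v)$, so a point with $|Y-v|>r\sqrt{1+s}$ is selected with probability at most $\delta$.

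The decoding ball has diameter less than $\ell$ and volume at most $(2\pi(1+s))^{d/2}e^{r^2/2}$. By the Mecke formula, it contains both the selected point and another of the same color with probability at most $\Lambda\,{\rm vol}/K\le\delta$. Thus $\Pr(\hat U\ne U)$ has mean at most $6\delta$.

*Step 3: all inputs.* We use the elimination technique of [16]. Let $Q=\lceil\ell\sqrt d/\delta^2\rceil$. The grid $(\ell/Q)\mathbb Z^d$ has $Q^d$ points modulo the period. Draw $J=\lceil\delta^{-2}\log(2Q^d)\rceil$ independent codebooks. By Hoeffding's inequality and a union bound, some realization has average TV distance at most $5\delta$, and average decoding error at most $7\delta$, at every grid point.

Fix this realization. The encoder rounds $x$ to the grid, picks a codebook uniformly, and also stores its index. This costs $\log J\le CL$.

Rounding moves $x$ by at most $\delta^2\le\delta\min(1,\sqrt s)$. This proves (a), and it raises each of the two errors by at most $\delta$. Finally,

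$$|\hat U-U|\le r\sqrt{1+s}+|N|+\sqrt s\,(r+1).$$

Cauchy–Schwarz with fourth moments gives (b). Applied to a maximal coupling, it gives (c). ∎

## Appendix B. Proof of Theorem 5.1

**Lower bound.** Let $X\sim\mathcal N(x_0,SI)$ with $S\ge1/2$, let $T$ be a function of $X$, and suppose (2) holds on average over $X$. This covers the i.i.d. claim, because some value of the variables fixed in Section 3 has conditional average at most $\epsilon$.

*Step 1: moments.* Let $f_T(y)=\mathbb E[V|Y=y,T]$. For almost every $x$, the output has a finite second moment. We may thus expand in orthonormal Hermite polynomials:

$$f_{T(x)}(x+z)=\sum_{a\in\mathbb N^d}c_aH_a(z).$$

Here $c_0=\mathbb E[V|X=x]$. Let $A$ be the matrix of first-order coefficients, and let $\Sigma={\rm Cov}(V|X=x)$ have eigenvalues $\sigma_i^2$. Bessel's inequality gives $AA^\top\preceq\Sigma$ and $\sum_{a\ne0}|c_a|^2\le{\rm tr}\,\Sigma$.

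Apply (5) in an eigenbasis of $\Sigma$, and use $z^2-1-2\log z\ge(z-1)^2$. This gives

$$\mathbb E|c_0-X|^2+\mathbb E\sum_i(\sigma_i-\sqrt\rho)^2\le2\epsilon .$$

Write ${\rm dist}$ for the Frobenius distance to the matrices of operator norm at most $\sqrt\rho$. The ordered singular values of $A$ are at most the ordered $\sigma_i$. Hence

$$\mathbb E|c_0-X|^2\le2\epsilon,\qquad\mathbb E\,{\rm dist}(A)^2\le2\epsilon,\qquad\mathbb E\,{\rm tr}\,\Sigma\le6d.\tag{12}$$

*Step 2: a polynomial surrogate.* Set $\tau=1/16$, $Y'=X+\sqrt\tau N'$ and $F=f_T*g_{1-\tau}$. Mehler's formula gives

$$F(x+\sqrt\tau z)=\sum_a\tau^{|a|/2}c_aH_a(z).$$

Since $\tau<1$, this series converges locally uniformly with all its derivatives. Let $k=\lceil\log_2(6d/\epsilon)\rceil$, and define

$$q(j)=\prod_{i=1}^k\Big(1-\frac ji\Big),\qquad\mathcal L_\xi=-\tau\sum_i\partial_{y_i}^2+(y-\xi)\cdot\nabla_y,\qquad p(\xi)=[q(\mathcal L_\xi)F](Y').$$

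The map $p:\mathbb R^d\to\mathbb R^d$ is a polynomial of degree at most $k$, and it is determined by $(Y',T)$.

In the variable $z$, we have $\mathcal L_xH_a=|a|H_a$. Moreover, $\partial_{\xi_i}+\partial_{y_i}$ commutes with $\mathcal L_\xi$, and $\partial_{y_i}\mathcal L_\xi=(\mathcal L_\xi+1)\partial_{y_i}$. Therefore

$$\partial_{\xi_i}\,q(\mathcal L_\xi)F=[q(\mathcal L_\xi)-q(\mathcal L_\xi+1)]\,\partial_{y_i}F .$$

Evaluating at $\xi=X$, with $\mathbf e_i$ the $i$th unit vector,

$$p(X)=\sum_aq(|a|)\,\tau^{|a|/2}c_aH_a(N'),$$

$$\partial_ip(X)=\sum_{a:\,a_i\ge1}[q(|a|-1)-q(|a|)]\,\tau^{(|a|-1)/2}\sqrt{a_i}\,c_aH_{a-\mathbf e_i}(N').$$

The lowest terms are $c_0$ and the $i$th column of $A$. All other terms with $|a|\le k$ vanish. For $j>k$,

$$|q(j)|=\binom{j-1}k\le2^j,\qquad|q(j-1)-q(j)|=\binom{j-2}{k-1}\le2^{j-2}.$$

By orthonormality, a coefficient with $|a|=j>k$ contributes at most $j4^{-j}|c_a|^2\le2^{-k}|c_a|^2$ to each mean squared error. So both $\mathbb E|p(X)-c_0|^2$ and $\mathbb E\|\nabla p(X)-A\|_F^2$ are at most $2^{-k}\cdot6d\le\epsilon$. Using (12), with orthogonality for the first bound and the triangle inequality for the second,

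$$\mathbb E|p(X)-X|^2\le3\epsilon,\qquad\mathbb E\,{\rm dist}(\nabla p(X))^2\le6\epsilon.\tag{13}$$

*Step 3: the determinant.* Let $\eta=\sqrt{\epsilon/d}$, and let $\zeta$ be independent and uniform on $[-\eta,\eta]$. Define

$$\Psi(\xi)=\xi-p(\xi)+\zeta(\xi-Y').$$

Then $\mathbb E|\Psi(X)|^2\le4\epsilon$. Let $\mu_i$ be the complex eigenvalues of $\nabla p(X)$, and put $b_i=(|\mu_i|-\sqrt\rho)_+$. In a Schur basis of $\nabla p(X)$, any matrix of norm at most $\sqrt\rho$ has diagonal entries of modulus at most $\sqrt\rho$. Hence $\sum_ib_i^2\le{\rm dist}(\nabla p(X))^2$.

For complex $z$, the mean $\mathbb E_\zeta\log|z+\zeta|$ is at least $\mathbb E\log|\zeta|=\log\eta-1$. It is also at least $\log(|z|/2)$ when $|z|\ge2\eta$. Thus

$$\mathbb E_\zeta\log|z+\zeta|\ge\log\max(|z|,\eta)-\log(2e).$$

Furthermore,

$$\gamma/2\le1-\sqrt\rho\le|1-\mu_i|+b_i\le\max(|1-\mu_i|,\eta)\,(1+b_i/\eta).$$

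Since $\det\nabla\Psi(X)=\prod_i(1+\zeta-\mu_i)$, Jensen's inequality and (13) yield

$$\mathbb E\log|\det\nabla\Psi(X)|\ge d\log\frac\gamma{4e(1+\sqrt6)}\ge d\log\frac\gamma{38}.$$

*Step 4: counting preimages.* The use of polynomial approximation to count preimages follows an idea of Yomdin [17]. By Bézout's theorem, each value of $\Psi$ has at most $k^d$ preimages with nonsingular Jacobian. By the area formula,

$$\pi(\xi)=k^{-d}\,g_{4\epsilon/d}(\Psi(\xi))\,|\det\nabla\Psi(\xi)|$$

integrates to at most one. It is determined by $(Y',T,\zeta)$, and $\zeta$ is independent of $(X,Y',T)$. Hence

$$h(X|Y',T)\le\mathbb E[-\log\pi(X)]\le d\log k+\frac d2\log\frac{8\pi e\epsilon}d-d\log\frac\gamma{38}.$$

By (7), the left side is at least $\frac d2\log(2\pi e/18)-B$. We conclude that

$$B\ge\frac d2\log\frac{\gamma^2d}{72\cdot38^2\,k^2\epsilon},$$

and $k\le CL_0$.

**Upper bound.** Let $\alpha=1-\sqrt{\rho'}$, so that $\alpha\le\bar\alpha:=\gamma+\epsilon/(2d)$. Apply Lemma 3.1 with $s=\rho\epsilon/(2\bar\alpha^2(r+1)^2)$ and $\kappa^2=sd$. Output

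$$V=\sqrt{\rho'}\,Y+\alpha\hat U+\sqrt\nu N'.$$

Condition on $(U,T)$, and put $b=\alpha(U-x)$. Then $|b|^2\le\rho\epsilon/2$. With $U$ in place of $\hat U$, the output would have law $\mathcal N(x+b,\rho I)$. Let $E$ be the divergence of $P_{V|x,T}$ from this law. By (6) and (b), $\mathbb EE\le\epsilon/4$.

The vector $b'=\mathbb E[V|x,T]-x-b$ satisfies $|b'|^2\le2\rho E$ by (5). Therefore

$$D_{\rm KL}(P_{V|x,T}\|\mathcal N(x,\rho I))=E+\frac{|b|^2+2b\cdot b'}{2\rho}\le2E+\frac{|b|^2}\rho .$$

This has mean at most $\epsilon$, so storing the minimizing value of $T$ achieves (2). Finally,

$$\frac1s\le\frac{(r+1)^2}d\Big(\frac{8\gamma^2d}\epsilon+\frac2d\Big),$$

and (8) gives the stated storage. ∎

## Appendix C. Proof of Theorem 5.2

We first solve the convex program. For $M\in(0,1)$, on the set $\{\beta\ge0,\ u^2+\beta\le M\}$, define

$$\Phi_M(u,\beta)=\frac12\int_0^1\frac{(1-u)^2\,d\tau}{\beta+\tau\Gamma}+\frac12\log\frac M{M-\beta},\qquad\Gamma=1-2u+M-\beta .$$

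**Lemma C.1.** *The minimum of $\Phi_M$ is $R(M)$. With $t$ the parameter of $M$ in (9), it is attained at*

$$u=\frac{t(1-t)}{2t-1},\qquad\beta=\frac{\alpha(1-t)^2}{2t-1},\qquad\text{where }\alpha=1-u=\frac{t^2+t-1}{2t-1}.\tag{14}$$

*Proof:* The domain is convex, and on it $\Gamma\ge(1-u)^2>0$. The integrand is the square of an affine function divided by a positive affine function. Hence $\Phi_M$ is convex, and it suffices to verify the Karush–Kuhn–Tucker conditions at (14).

Put $\sigma=\alpha^2+\beta$. Substitution gives $u^2+\beta=M$, $\sigma=t\alpha$, and

$$\frac{u^2\sigma}\beta=\sigma+u=\frac{t^3}{2t-1}<1.\tag{15}$$

The inequality holds because $t^3-2t+1=(t-1)(t^2+t-1)<0$.

On the boundary $\beta=M-u^2$, we have $\Gamma=\alpha^2$ and

$$\Phi_M=\frac12\log\frac{M\sigma}{u^2\beta}=\frac12\log\frac{M(1+M-2u)}{u^2(M-u^2)}.\tag{16}$$

The derivative along this boundary is $u/\beta-1/u-1/\sigma$, which vanishes by (15).

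The integral in $\Phi_M$ equals $(1-u)^2\Gamma^{-1}\log(1+\Gamma/\beta)$. Differentiate at fixed $\beta$, and use $\log z\le(z-1)/\sqrt z$ for $z\ge1$. At the point (14),

$$\partial_u\Phi_M=\frac u{\alpha^2}\log\frac\sigma\beta-\frac1\sigma\le\frac u{\sqrt{\sigma\beta}}-\frac1\sigma<0,$$

again by (15). The gradient is thus a negative multiple of the outer normal $(2u,1)$, so (14) is a global minimum.

Substituting $\sigma/\beta=t(2t-1)/(1-t)^2$ and $M/u^2=(1+t)(2t-1)/t^2$ into (16) gives (9). ∎

**Lemma C.2.** *Let $X\sim\mathcal N(x_0,SI)$, and let $T$ take at most $e^B$ values. Let $Y=X+N$ with $N$ independent of $(X,T)$, and let $V$ be generated from $(Y,T)$. Let $\rho_1,\dots,\rho_d\in(0,1]$, with $d'$ of them less than one. If*

$$\mathbb E\,D_{\rm KL}\big(P_{V|X}\|\mathcal N(X,{\rm diag}(\rho_i))\big)\le\epsilon,$$

*then*

$$B\ge\sum_iR(\rho_i)-\varphi\sqrt{d'\epsilon}-\epsilon-\frac d2\log(1+1/S).$$

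*Proof:* The hypothesis makes the following moments finite:

$$M_i=\mathbb E(V_i-X_i)^2,\qquad\beta_i=\mathbb E\big(\mathbb E[V_i|X,T]-X_i\big)^2,\qquad u_i=\mathbb E[(V_i-X_i)N_i].$$

Since $N$ is independent of $(X,T)$, Bessel's inequality gives $u_i^2+\beta_i\le M_i$.

We split the storage into information and randomness, as is usual in channel simulation [11], [12]:

$$B\ge I(X;T)+H(T|X)\ge\big[I(X;T)-I(Y;T)\big]+I(T;V|X).\tag{17}$$

*The randomness term.* Write $Q_X=\mathcal N(X,{\rm diag}(\rho_i))$. Then

$$I(T;V|X)=\mathbb ED_{\rm KL}(P_{V|X,T}\|Q_X)-\mathbb ED_{\rm KL}(P_{V|X}\|Q_X).$$

By (5), Jensen's inequality and $z-1\ge\log z$,

$$I(T;V|X)\ge\frac12\sum_i\log\frac{M_i}{M_i-\beta_i}-\epsilon.\tag{18}$$

*The information term.* Realize $N$ as the endpoint of a Brownian motion $(N_\tau)_{0\le\tau\le1}$, using an independent Brownian bridge. Put $Y_\tau=X+N_\tau$.

Given $T$, the score of $Y_\tau$ is $-\mathbb E[N_\tau|Y_\tau,T]/\tau$. De Bruijn's identity [18] states that $\frac d{d\tau}h(Y_\tau|T)$ is half the mean squared norm of this score. Integrate it from $\tau_0$ to $1$, use $h(Y_{\tau_0}|T)\ge h(X|T)$, and let $\tau_0\to0$. This gives

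$$I(X;T)-I(Y;T)+\frac d2\log\Big(1+\frac1S\Big)=h(Y|T)-h(X|T)\ge\int_0^1\frac{\mathbb E\,|\mathbb E[N_\tau|Y_\tau,T]|^2}{2\tau^2}\,d\tau.\tag{19}$$

To bound the integrand, consider $G_\tau=\mathbb E[Y-V\mid X,T,N_\tau]$. It has three properties.

1. It is a function of $(Y_\tau,T)$. Indeed, $V$ is generated from $(Y,T)$, and $Y-Y_\tau$ is independent of $(X,T,N_\tau)$.
2. $\mathbb E[G_{\tau,i}N_{\tau,i}]=\tau\,\mathbb E[(Y_i-V_i)N_i]=\tau(1-u_i)$, by independence of the bridge.
3. $\mathbb EG_{\tau,i}^2\le\beta_i+\tau\Gamma_i$, where $\Gamma_i=1-2u_i+M_i-\beta_i$. Indeed, given $(X,T)$, the squared mean and the variance of $Y_i-V_i$ average to $\beta_i$ and $\Gamma_i$. Conditioning a function of $N$ on $N_\tau$ multiplies its degree-$j$ Hermite coefficients by $\tau^{j/2}$, and so multiplies its variance by at most $\tau$.

For each $i$ with $M_i<1$, Cauchy–Schwarz now gives

$$\mathbb E\big(\mathbb E[N_{\tau,i}|Y_\tau,T]\big)^2\ge\frac{\tau^2(1-u_i)^2}{\beta_i+\tau\Gamma_i}.$$

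*Combining the terms.* Coordinates with $M_i\ge1$ contribute nonnegative amounts to (18) and (19). So (17)–(19) and Lemma C.1 yield

$$B+\epsilon+\frac d2\log(1+1/S)\ge\sum_{i:\,M_i<1}\Phi_{M_i}(u_i,\beta_i)\ge\sum_iR(M_i).$$

Let $z_i=\log(M_i/\rho_i)$. By (5) and Jensen's inequality, $\frac12\sum_i(e^{z_i}-1-z_i)\le\epsilon$. Hence $\sum_i(z_i)_+^2\le4\epsilon$. By (10),

$$R(M_i)\ge R(\rho_i)-\frac\varphi2(z_i)_+ .$$

Sum this over the $d'$ indices with $\rho_i<1$, and apply Cauchy–Schwarz. ∎

**Lower bound.** Take all $\rho_i=\rho$ in Lemma C.2, and let $S\to\infty$.

**Upper bound.** Take $u,\alpha,\beta$ from (14) with $M=\rho'$. Apply Lemma 3.1 with $s=\beta/\alpha^2$ and $\kappa=u/\alpha$. This $s$ is admissible, since

$$\rho'/7\le(1-t)^2\le s\le\alpha^{-2}\quad\text{and}\quad\alpha\ge1-\sqrt{\rho'}\ge\epsilon/(4d).$$

Output

$$V=uY+\alpha\hat U+\sqrt\nu N'.$$

We have $uY+\alpha U-x=\alpha(U+\kappa N-x)$ and $\alpha^2(s+\kappa^2)=\rho'$. By (b) and (c), $uY+\alpha\hat U$ can be coupled with $\mathcal N(x,\rho'I)$ at mean squared distance at most $Cr^2\sqrt\delta\le2\nu\epsilon$. Inequality (6) then gives (2).

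By (16), the main term of (8) is $dR(\rho')$. By (10), this is at most $dR(\rho)+1$. ∎

## Appendix D. Proof of Proposition 5.3

Let $M=\mathbb E|V-X|^2/d$. By (5) and Jensen's inequality, $\frac d2(M/\rho-1-\log(M/\rho))\le\epsilon$. Hence $M\le\rho e^{2\sqrt{\epsilon/d}}$. By (7), $M\ge\frac S{S+1}e^{-2B/d}$. Letting $S\to\infty$ gives the lower bound.

For the upper bound, use Step 1 of Appendix A with $x=0$, $s=1-\rho'$ and $\kappa^2=\rho'$. The expected number of points with $w(v)>0$ is at most

$$\Lambda(2\pi s)^{d/2}e^{r^2/2}\le\rho^{-d/2}e^{C\Delta}.$$

By Markov's inequality, there is a random vector $U$ with at most $\rho^{-d/2}e^{C\Delta}$ values, all of norm at most $r$, such that $U+\sqrt{\rho'}N'$ is within TV distance $12\delta$ of $N$.

The encoder knows $Y-x$. It draws $U$ from its conditional law given $U+\sqrt{\rho'}N'=Y-x$, and stores it. Then $Y-U$ is within TV distance $12\delta$ of $\mathcal N(x,\rho'I)$. A maximal coupling has mean squared distance at most $Cr^2\sqrt\delta$. By (6), the output $V=Y-U+\sqrt\nu N''$ satisfies (2). ∎

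## Appendix E. Proofs of Corollaries 5.4 and 5.5

**Corollary 5.4.** Put

$$x=H^{-1/2}\sum_Da_iz_i,\qquad Y=H^{1/2}W_l,\qquad V=H^{-1/2}\Big((H-H_e)W+\sum_{D_e}a_iz_i\Big).$$

Then $Y\sim\mathcal N(x,I)$, and retraining gives $V\sim\mathcal N(x,I-H^{-1/2}H_eH^{-1/2})$. With $D_e$ fixed, the retained responses can realize every $x$. Diagonalize the covariance, and apply Lemma C.2 with $d'\le\min(m,d)$ and $S\to\infty$. The claim follows from (11). ∎

**Corollary 5.5.** Reparametrize so that $w_0=0$ and the Fisher information is $I$. We may assume that the lower limit is finite, and pass to a subsequence on which $T$ has a fixed finite range that attains it.

Let $X_n^e$ and $X_n^r$ be $n^{-1/2}$ times the sums of the scores at $0$ over $D_e$ and $D_r$. Put

$$X_n=X_n^e+X_n^r,\qquad Y=\sqrt n\,W_l,\qquad V=(1-m/n)\sqrt n\,W+X_n^e .$$

Apply the Bernstein–von Mises theorem to $D$ and to $D_r$, with data drawn at parameter $0$. It states that two TV distances tend to zero in mean: that between the law of $Y$ given $D$ and $\mathcal N(X_n,I)$, and that between the law of $V$ under retraining and $\mathcal N(X_n,\rho I)$.

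By Markov's inequality, we can fix sets $D_e$ with $|X_n^e|^2\le3d$ such that both distances still vanish in mean over $D_r$. Along a subsequence, $X_n^e\to x_0$.

Now draw $\omega\sim\mathcal N(0,S'I)$, and draw $D_r$ at parameter $\omega/\sqrt n$ (or at $0$ if this lies outside the model). By contiguity, both distances still vanish in mean. By Le Cam's third lemma [14, Chapters 6–7], $X_n$ converges in law to $\mathcal N(x_0,SI)$, with $S=\rho+\rho^2S'$.

Let $\mu_n$ be the law of $(X_n,T)$, and let $K_n(dv|y,j)$ be the unlearner when $T=j$. Up to a vanishing TV error, $(X_n,T,Y,V)$ has law

$$\mu_n(dx,j)\,g_1(y-x)\,dy\,K_n(dv|y,j).\tag{20}$$

Add a point at infinity to the range of $V$. Along a further subsequence, $\mu_n$ converges weakly to some $\mu$, and each measure $g_1(y)\,dy\,K_n(dv|y,j)$ converges weakly to some $g_1(y)\,dy\,K(dv|y,j)$.

The ratio $g_1(y-x)/g_1(y)$ is continuous. So (20) converges, against compactly supported continuous functions, to the same expression in $\mu$ and $K$. The limit is a probability measure, and hence the convergence is weak.

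By data processing, the divergence between the laws of $(X_n,V)$ under unlearning and under retraining is at most $\epsilon$. The second law converges to that of $(X,X+\sqrt\rho N)$. Since KL divergence is jointly lower semicontinuous under weak convergence, the limit satisfies

$$\mathbb ED_{\rm KL}(P_{V|X}\|\mathcal N(X,\rho I))\le\epsilon .$$

In particular, $V$ is almost surely finite. Apply Lemma C.2, and let $S'\to\infty$. ∎
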